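# Capturing Functions of Few Variables: How Many Non-adaptive Queries Are Needed

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function on $[0,1]^N$ is a $C^s$ function of $k\ge2$ unknown coordinates. It is to be recovered to uniform accuracy $m^{-s}$ from its values at points fixed in advance. DeVore's lecture notes use $O(m^k\log^2N)$ points, and later work reduced this to $O(m^k\log N)$. We show that the optimal number has order
$$m^k\Big(1+\frac{\log N}{\log m}\Big)^{\min(1,\,1/s)}$$
in a range that includes all $2k\le N\le 2^m$. Thus smoothness lowers the power of $\log N$. For $s<1$ the formula holds for every $N\ge 2k$. For $s>1$ and very large $N$ a second term $m^{k-1}\log N$ takes over, which we match up to an arbitrarily small power of $m$.

## 1 Capturing functions of few variables

### 1.1 The model class

We study the cost of not knowing which variables a function depends on. Fix $k\ge2$ and $s>0$, and let $N\ge 2k$, $\Omega:=[0,1]^N$ and $\sigma:=\lceil s\rceil$. The norm $\|g\|_{C^s}$ is the maximum of the uniform norms of the derivatives of order at most $\sigma-1$ and of the Hölder constants, with exponent $s-\sigma+1$, of those of order $\sigma-1$. The model class is
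$$\mathcal F:=\{f(x)=g(x_J):\ J\subset\{1,\dots,N\},\ \#J=k,\ \|g\|_{C^s([0,1]^k)}\le1\}.$$
For integer $s$ one may instead require $s$ continuous derivatives bounded by one. The results are the same, since our lower bounds use only $C^\infty$ functions.

Let $n(m,N)$ be the smallest size of a set $\mathcal X\subset\Omega$ such that every $f\in\mathcal F$ can be recovered from its exact values on $\mathcal X$ with error at most $m^{-s}$ in $C(\Omega)$. Logarithms are to base 2, and
$$h:=1/m,\qquad L:=1+\frac{\log N}{\log m}.$$

### 1.2 The number of queries

Theorem 5.2 of DeVore's notes [7], together with the partitions constructed there, gives $n(m,N)\le Cm^k\log^2N$. DeVore, Petrova and Wojtaszczyk [8] need only $Cm^k\log N$ points when the queries are adaptive. Wojtaszczyk [11] obtained the same count without adaptivity, and this is the best earlier bound we know.

**Theorem 1.1** *Let $\eta>0$. For $m\ge m_0$ and all $N\ge2k$ the following hold, where $m_0,c,C>0$ depend only on $k,s,\eta$.*

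*(i) If $s>1$, then*
$$c\,[m^kL^{1/s}+m^{k-1}\log N]\le n(m,N)\le C\,[m^kL^{1/s}+m^{k-1+\eta}\log N].$$

*(ii) If $s<1$, then $c\,m^kL\le n(m,N)\le C\,m^kL$.*

*(iii) If $s=1$, then*
$$c\,m^k\Big(1+\frac{\log N}{\log(m\log N)}\Big)\le n(m,N)\le C\,m^kL.$$

In particular,
$$n(m,N)\asymp m^kL^{\min(1,1/s)}\qquad\text{when }\log N\le m^\gamma. \tag{1.1}$$
Here $\gamma>0$ is any fixed number below $s/(s-1)$ if $s>1$, and any fixed number if $s\le1$. For $s>1$ this follows by taking $\eta<1-\gamma(1-1/s)$.

When $N$ is polynomial in $m$, not knowing the variables therefore costs only a constant factor. When $k=s=2$ and $N=2^m$, the earlier bound is $Cm^3$, while the true order is $m^{5/2}/\sqrt{\log m}$.

### 1.3 Two reductions

Define
$$d(\mathcal X):=\sup\{\|f-\tilde f\|_{C(\Omega)}:\ f,\tilde f\in\mathcal F,\ f=\tilde f\text{ on }\mathcal X\}.$$
Returning any member of $\mathcal F$ that fits the data gives error at most $d(\mathcal X)$, and no method has worst-case error below $d(\mathcal X)/2$. The bounds in Theorem 1.1 change only by constant factors when $m$ is multiplied by a constant. So it suffices to construct sets with $d(\mathcal X)\le Ch^s$, and to bound $\#\mathcal X$ from below when $d(\mathcal X)<ch^s$. Throughout, $m$ is large and we write $f=g(x_J)$, $\tilde f=\tilde g(x_{\tilde J})$.

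Let $\Lambda_M:=\{0,1/M,\dots,(M-1)/M\}$. Local tensor product interpolation gives the standard estimate
$$\|G\|_{C([0,1]^l)}\le C\Big(\max_{\Lambda_M^l}|G|+\|G\|_{C^s}M^{-s}\Big),\qquad l\le 2k,\ M\ge\sigma. \tag{1.2}$$
Hence errors need only be controlled on a grid.

## 2 Recovering functions of few variables on a grid

We first prove the bound $Cm^kL$, which holds for every $s$. Linear arrays over a large field are known to save a factor $\log m$ when one only has to fill all $k$-dimensional projections [4, 6]. Identifying a function also requires a connectivity property, as Damaschke [5] showed for Boolean functions. We obtain it from $k$ translates of one linear array.

Let $q\ge(2k)^4$ be prime.

**Hashing Property:** *There is a family $\mathcal H$ of $\lceil4k\log N/\log q\rceil$ maps $\{1,\dots,N\}\to\mathbb F_q$ such that every set of at most $2k$ indices is mapped injectively by one of them.*

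Indeed, a random map fails on a given $2k$-set with probability at most $2k^2/q\le q^{-1/2}$, and there are fewer than $N^{2k}$ such sets.

Index the coordinates of $\mathbb F_q^q$ by $\mathbb F_q$. Let $U$ be the space of value vectors of polynomials of degree less than $k$, and let $\tau_i:=(t^i)_{t\in\mathbb F_q}$. Put
$$\mathcal I:=U\cup\bigcup_{i=k}^{2k-1}(U+\tau_i),\qquad \#\mathcal I\le(k+1)q^k.$$

**Lemma 2.1** *If two functions on $\mathbb F_q^q$, each depending on at most $k$ coordinates, agree on $\mathcal I$, then they agree everywhere.*

**Proof:** Write the functions as $G(z_I)$ and $\tilde G(z_{\tilde I})$ with $\#I=\#\tilde I=k$. By interpolation, the correspondence $z_I\mapsto z_{\tilde I}$, $z\in U$, is a linear bijection $\Gamma$ of $\mathbb F_q^I$ onto $\mathbb F_q^{\tilde I}$. The linear map $\beta(z):=z_{\tilde I}-\Gamma z_I$ vanishes on $U$. Agreement on $U$ and on $U+\tau_i$ gives
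$$\tilde G(\Gamma y)=G(y)=\tilde G(\Gamma y+\beta(\tau_i)),\qquad y\in\mathbb F_q^I.$$
So each $\beta(\tau_i)$ is a period of $\tilde G$. Since $q$ is prime, so is every linear combination of them.

Any $z$ coincides on $I\cup\tilde I$ with a polynomial of degree less than $2k$, so $\beta(z)$ is such a combination. Hence $\tilde G(z_{\tilde I})=\tilde G(\Gamma z_I)=G(z_I)$. $\square$

Take a prime $q\in[m,2m]$ and identify $\mathbb F_q$ with $\Lambda_q$. We query the set $\mathcal X$ of points $(z_{H(1)},\dots,z_{H(N)})$ with $z\in\mathcal I$ and $H\in\mathcal H$.

**Theorem 2.2** *This set satisfies $\#\mathcal X\le Cm^kL$ and $d(\mathcal X)\le Ch^s$.*

**Proof:** The count is immediate. Suppose $f=\tilde f$ on $\mathcal X$, and choose $H$ injective on $J\cup\tilde J$. By Lemma 2.1, $f=\tilde f$ at $(z_{H(i)})_i$ for every $z\in\mathbb F_q^q$. The coordinates in $J\cup\tilde J$ then run over the whole grid, and (1.2) applies. $\square$

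This proves the upper bounds in (ii) and (iii).

## 3 The case of smoothness $s>1$

When $s>1$, a bounded number of values near a point determine the sparse gradient there to any desired accuracy. Finite differences were used to detect active coordinates in the randomized algorithm of Schnass and Vybíral [10].

We shall measure gradients at spacing $h/r$ along grid lines, at cost $m^kr$. A variable that escapes detection has derivative $O((h/r)^{s-1})$, so it needs a distance $hr^{s-1}$ to change $f$ by $h^s$. The method of §2 finds such slow changes at cost $m^kLr^{1-s}$. The two costs balance at $r=L^{1/s}$. The difficulty is to reach the lines of all coordinate planes at once without paying another factor $L$.

For this we use the following bounds on covering arrays, which are proved in §4.

**Covering Property:** *Let $v$ be a large integer, and let either*

*(a) $D=\lfloor2^{(\log v)^{3/4}}\rfloor$ and $K_v=C$, or*

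*(b) $D=v$ and $K_v=2^{C(\log v)^{2/3}}$.*

*For any nonempty finite sets $\Sigma_1,\dots,\Sigma_k$ there is a family of at most $K_v\prod_l\max(\#\Sigma_l,v)$ maps $\omega:\mathbb F_2^D\to\bigcup_l\Sigma_l$ with the following property. For any distinct $e_1,\dots,e_k$ and any $a_l\in\Sigma_l$, some $\omega$ satisfies $\omega(e_l)=a_l$ for all $l$.*

Fix $\epsilon:=\min(\eta/3,1/4)$, and let $K\ge1$ be the value of $K_m$ in (b). Put
$$\mu:=\lceil m^\epsilon\rceil,\qquad r:=\big\lceil\min(L^{1/s},m^{1/(s-1)})\big\rceil,\qquad E:=mL^{1/s}+m^{3\epsilon}\log N.$$
Our budget is $Cm^{k-1}E$. Considering the two cases in the definition of $r$, we find
$$mr\le2E,\qquad mLr^{1-s}\le mL^{1/s}+L\le CE. \tag{3.1}$$
Choose a prime $q$ with $M_0\le q^2\le4M_0$, where $M_0:=\max(mr^{1-s},m^\epsilon)$. Our basic grid is $A:=\Lambda_{m'}$, where $m':=q\lceil m/q\rceil\in[m,2m]$.

A *line* is a triple $(J,j,a)$ with $\#J=k$, $j\in J$ and $a\in A^{J\setminus\{j\}}$. A set of points *visits* $t$ on this line if one of its points has $x_{J\setminus\{j\}}=a$ and $x_j=t$.

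### 3.1 Base points

**Lemma 3.1** *Let $\mu\le v\le m$, let $D,K_v$ be as in (a) or (b), and put $w:=\lceil2k\log N/D\rceil$. Let $T\subset[0,1]$ with $\#T\le\sigma mr$, and let $b\ge1$ be an integer. There is a set of at most*
$$CK_v\,m^{k-1}\big[(1+w/b)\,\#T+\mu vw\big] \tag{3.2}$$
*points which, on every line, leaves fewer than $b$ elements of $T$ unvisited.*

**Proof:** Let $P:=\mu w$ and choose independent random maps $H_1,\dots,H_P:\{1,\dots,N\}\to\mathbb F_2^D$. For a given $k$-set, the probability that at least $w$ of them are not injective on it is at most
$$\binom Pw(k^22^{-D})^w\le(e\mu k^22^{-D})^w\le2^{-Dw/2}\le N^{-k}.$$
Here we used $D/\log m\to\infty$. We can therefore fix the maps so that fewer than $w$ fail on each $k$-set.

Next, let each $t\in T$ pick $d$ independent random indices from $\{1,\dots,P\}$. The probability that some $b$ elements have all their picks in a common set of $w$ indices is at most
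$$(\#T)^b(e\mu)^w\mu^{-db}.$$
Since $\#T\le\mu^{C}$, this is less than one for some $d\le C(1+w/b)$. Fix picks for which the event does not occur. Let $T_y$ be the set of elements that picked $y$, so that $\sum_y\#T_y\le d\,\#T$.

For each nonempty $T_y$, apply the Covering Property with $\Sigma_1=\dots=\Sigma_{k-1}=A$ and $\Sigma_k=T_y$. Take all the points $(\omega(H_y(i)))_{i=1}^N$. Their number is at most $K_v(2m)^{k-1}(d\,\#T+vP)$, which gives (3.2).

If $H_y$ is injective on $J$, then all of $T_y$ is visited on every line $(J,j,a)$. So the unvisited elements have all their picks among fewer than $w$ indices, and there are fewer than $b$ of them. $\square$

We use the lemma at two scales.

**The fine scale.** Let $\mathcal P_1$ be obtained from (a) with
$$v=\mu,\qquad T=\Lambda_{\sigma mr},\qquad b=\lceil(r/K)^s\rceil.$$
Because $3/4>2/3$, we have $D\ge K^s\log m$ for large $m$. Hence $w/b\le1+2kL/r^s$. By (3.1) and (3.2), $\#\mathcal P_1\le Cm^{k-1}E$. On each line, fewer than $(r/K)^s$ elements of $\Lambda_{\sigma mr}$ are unvisited.

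**The middle scale.** If $r\le K$, nothing is unvisited at the fine scale, and we put $\mathcal P_2:=\emptyset$. Otherwise let $\rho:=\lceil r/K\rceil$, and let $\mathcal P_2$ be obtained from (b) with
$$v=\min(m,\mu+\lceil\log N\rceil),\qquad T=\Lambda_{\sigma m\rho},\qquad b=\rho.$$
Now $w\le C(1+\log N/m)$ and $vw\le C\mu\log N$. Also $K_v\le K\le m^\epsilon$ and $K\rho\le2r$. Therefore
$$\#\mathcal P_2\le CKm^{k-1}(m\rho+m^{2\epsilon}\log N)\le Cm^{k-1}E.$$

The *base points* are $\mathcal P:=\mathcal P_1\cup\mathcal P_2$.

### 3.2 Padding points and comparison points

For $x\in\mathcal P$ put $\theta_i:=1$ if $x_i\le1/2$, and $\theta_i:=-1$ otherwise. The *padding points* of $x$ are
$$x+\tau\big(\theta_i(i/N)^l\big)_{i=1}^N,\qquad l=0,\dots,2k-1,$$
where $0<\tau\le1/2$. They lie in $\Omega$. Let $\mathcal Q$ be the set of all padding points.

Suppose that $F:=f-\tilde f$ vanishes on $\mathcal P\cup\mathcal Q$. Then its derivatives at $x$ in these $2k$ directions are $O(\tau^{\min(1,s-1)})$. The vector $\nabla F(x)$ has at most $2k$ nonzero entries, and the Vandermonde matrix $((i/N)^l)$ is invertible on any $2k$ columns. So we can fix $\tau$, independently of $f$ and $\tilde f$, so that
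$$|\partial_iF(x)|\le(mr)^{1-s},\qquad x\in\mathcal P,\ 1\le i\le N. \tag{3.3}$$

The last set of points detects slow changes. Split $A$ into $m'/q$ *cells* of $q$ elements each. Arrange $\Lambda_{q^2}$ as a $q\times q$ square, and call its rows and columns cells as well. Label the elements of each cell by $\mathbb F_q$.

Apply the Covering Property (a) with $v=q$, taking $\Sigma_1=\dots=\Sigma_{k-1}$ to be the cells of $A$ and $\Sigma_k$ the cells of the square. Since $2^D\ge q$, we may regard the maps $\omega$ as defined on $\mathbb F_q$. Since $q^2\le4m$, there are at most $C(m/q)^{k-1}q$ of them.

With $\mathcal H$ and $\mathcal I$ as in §2, let $x(H,\omega,z)$ be the point whose $i$-th coordinate is the element labelled $z_{H(i)}$ in the cell $\omega(H(i))$. The set $\mathcal R$ of *comparison points* consists of these points for all $H\in\mathcal H$, all $\omega$ and all $z\in\mathcal I$. As $\log q\ge c\log m$, (3.1) gives
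$$\#\mathcal R\le CL\,m^{k-1}q^2\le Cm^{k-1}E.$$

### 3.3 The error

**Theorem 3.2** *Let $s>1$. The set $\mathcal X:=\mathcal P\cup\mathcal Q\cup\mathcal R$ satisfies $\#\mathcal X\le Cm^{k-1}E$ and $d(\mathcal X)\le Ch^s$.*

**Proof:** The points have been counted. Suppose that $f=\tilde f$ on $\mathcal X$. We associate univariate functions to lines as follows.

- If $J\ne\tilde J$, take any line $(J,j,a)$ with $j\notin\tilde J$, and let $u$ be the restriction of $g$ to it.
- If $J=\tilde J$, take any line $(J,j,a)$, and let $u$ be the restriction of $g-\tilde g$.

**Step 1: $u$ is constant on $\Lambda_{q^2}$.** Let $Z$ be a row or column of the square. Choose $H$ injective on $J\cup\tilde J$. Choose $\omega$ with $\omega(H(j))=Z$ and $a_i\in\omega(H(i))$ for $i\in J\setminus\{j\}$. By Lemma 2.1, $f=\tilde f$ at $x(H,\omega,z)$ for every $z\in\mathbb F_q^q$.

Take $z$ so that $x_{J\setminus\{j\}}=a$, and vary only $z_{H(j)}$. Then $x_j$ runs through $Z$ while the other coordinates in $J\cup\tilde J$ stay fixed. If $J\ne\tilde J$, the value of $\tilde f$ does not change, so $u$ is constant on $Z$. If $J=\tilde J$, then $u=0$ on $Z$. Since this holds for all rows and columns, the claim follows.

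**Step 2: $|u(t)-u(0)|\le Ch^s$ for all $t$.** By (3.3), $|u'|\le(mr)^{1-s}$ at every point visited by $\mathcal P$.

Let $\delta$ be $1/(mr)$ at the fine scale and $1/(m\rho)$ at the middle scale. Call an interval $I=[t_0,t_0+\delta)$ of the uniform partition *good* if its $\sigma$ nodes $t_0+i\delta/\sigma$, $0\le i<\sigma$, are all visited. Otherwise call it *bad*. For a good interval we claim that
$$|u'(t)|\le C\big(\delta+\operatorname{dist}(t,I)\big)^{s-1},\qquad t\in[0,1]. \tag{3.4}$$
Indeed, the Taylor polynomial $p$ of $u'$ at $t_0$ of degree $\sigma-2$ satisfies $|u'(t)-p(t)|\le C|t-t_0|^{s-1}$. Hence $|p|\le C\delta^{s-1}$ at the nodes. Lagrange interpolation gives $|p(t)|\le C\delta^{s-1}(1+|t-t_0|/\delta)^{\sigma-2}$. Since $\sigma-2<s-1$, (3.4) follows.

If $r\le K$, all fine intervals are good. If $r>K$, the bad fine intervals have total length at most $hr^{s-1}K^{-s}$, and the bad middle intervals have total length less than $h$. In that case every $t$ is within $h$ of a good middle interval. Thus (3.4) bounds $|u'|$

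- by $C(mr)^{1-s}$ on good fine intervals,
- by $C(mr/K)^{1-s}$ on good middle intervals,
- by $Cm^{1-s}$ everywhere.

In either case, on any interval $W$ of length at most $q^{-2}\le hr^{s-1}$,
$$\int_W|u'|\le C\Big[hr^{s-1}(mr)^{1-s}+hr^{s-1}K^{-s}(mr/K)^{1-s}+h\,m^{1-s}\Big]\le Ch^s.$$
Together with Step 1 this proves the claim.

**Step 3: conclusion.** If $J=\tilde J$, then $u(0)=0$. So $|g-\tilde g|\le Ch^s$ on $A^J$, and (1.2) finishes the proof.

Otherwise let $f_0,\tilde f_0$ be obtained from $f,\tilde f$ by setting the coordinates outside $J\cap\tilde J$ to zero. Since $0\in A$, we may apply Step 2 to one coordinate at a time. This gives $|f-f_0|\le Ch^s$ on $A^N$, and hence on $\Omega$ by (1.2). By symmetry the same holds for $\tilde f-\tilde f_0$.

Step 1 shows that every element of $A^{J\cap\tilde J}$ is the restriction of a point at which $f=\tilde f$. So $|f_0-\tilde f_0|\le Ch^s$ on that grid, and by (1.2) everywhere. The triangle inequality completes the proof. $\square$

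This proves the upper bound in (i), subject to the Covering Property.

## 4 Constructing covering families

All vector spaces in this section are over $\mathbb F_2$. Let $\dim V=D$ and $\#G=v$. A *task* $(e,a)$ consists of distinct $e_1,\dots,e_k\in V$ and targets $a_1,\dots,a_k\in G$. A *row* consists of arbitrary maps $\phi_1,\dots,\phi_k:V\to G$ and linear functionals $\chi_{ij}$ on $V$, one for each pair $i<j$. It *serves* the task if
$$\phi_l(e_l)=a_l\ \text{ for all }l,\qquad \chi_{ij}(e_i-e_j)=1\ \text{ for all }i<j.$$
It serves the task *up to a shift* if the first condition is replaced by the requirement that $\phi_l(e_l)-a_l$ be independent of $l$.

Let $R_k(D,v)$ and $R_k^*(D,v)$ be the least numbers of rows that serve all tasks in these two senses. Both are nondecreasing in $D$, and $R_k\le vR_k^*$.

Suppose that
$$R_k(D,v_1)\le K_1v_1^k. \tag{4.1}$$
Cover each $\Sigma_l$ by $\lceil\#\Sigma_l/v_1\rceil$ images of $G$, where $\#G=v_1$. Choose a row, one image for each $l$, and distinct binary vectors $\pi_1,\dots,\pi_k$ of length $\binom k2$. Let $\omega(e)$ be the $l$-th chosen image of $\phi_l(e)$ when $(\chi_{ij}(e))_{i<j}=\pi_l$, and define $\omega$ arbitrarily elsewhere.

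A row serving a task gives its $e_l$ distinct vectors $(\chi_{ij}(e_l))_{i<j}$. So these maps form a covering family, of size at most $CK_1\prod_l\max(\#\Sigma_l,v_1)$. It remains to prove (4.1) with suitable parameters.

### 4.1 A construction with constant loss

**Lemma 4.1** *If $2^b\ge k^2$, then*
$$R_k(D+\lfloor D/b\rfloor,\,2^bv)\le2^{bk}(1+k^4b2^{-b})\,R_k(D,v).$$

**Proof:** Let $\dim V'=D$ and $\dim U=\lfloor D/b\rfloor$. Identify $U^b$ with a direct summand of $V'$. Put $V:=V'\oplus U$ and $G:=\mathbb F_2^b\oplus G'$, where $\#G'=v$. For $\alpha\in\mathbb F_2^b$ write $\alpha\otimes u:=(\alpha_1u,\dots,\alpha_bu)$, and define
$$T_\alpha:V\to V',\qquad T_\alpha(e',u):=e'+\alpha\otimes u.$$
A nonzero vector lies in the kernel of at most one $T_\alpha$. Fix a set $B$ of $k^2$ labels $\alpha$. For every task, some $T_\beta$ with $\beta\in B$ is then injective on the $e_l$.

Write the targets as $a_l=(a_l^0,a_l')$ and put $\alpha:=\sum_la_l^0$. We extend the rows of an optimal family for $V',G'$.

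**Case 1:** $T_\alpha$ is injective on the $e_l$. Take an old row $(\phi',\chi')$ serving $(T_\alpha e,a')$. Use $\phi_l:=(a_l^0,\phi_l'\circ T_\alpha)$ and $\chi_{ij}:=\chi'_{ij}\circ T_\alpha$. This needs $2^{bk}$ new rows per old row.

**Case 2:** $T_\alpha(e_i-e_j)=0$ for some $i<j$. Then $e_i-e_j=(\alpha\otimes u,u)$ for some $u$. Choose $\beta\in B$ with $T_\beta$ injective on the $e_l$, and an old row serving $(T_\beta e,a')$. Composing it with $T_\beta$ supplies the functionals and the $G'$-components.

We have $\chi'_{ij}((\alpha+\beta)\otimes u)=1$. So the restriction $\lambda$ of $\chi'_{ij}$ to one of the $b$ summands of $U^b$ satisfies $\lambda(u)=1$. Let $\psi:V\to\mathbb F_2^b$ project onto $U^b$ and apply $\lambda$ to each component. Then $\psi(e_i-e_j)=\alpha$.

For the first component of $\phi_l$ take $\psi+c_l$ if $l\in\{i,j\}$, and the constant $c_l$ otherwise. Choose $c_l$ so that the value at $e_l$ is $a_l^0$. These constants satisfy
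$$\sum_lc_l=\alpha+\psi(e_i)+\psi(e_j)=0,$$
so only $2^{b(k-1)}$ choices occur. Counting also the pair, $\beta$ and $\lambda$, this case needs at most $k^4b\,2^{b(k-1)}$ new rows per old row. $\square$

Apply the lemma with $b_t:=\lceil2\log t\rceil$ for $t=2k,\dots,\ell$. Start from $D=2b_{2k}$ and the trivial group, where $R_k$ is a constant. The inequality $D\ge2b_t$ persists, so step $t$ multiplies $D$ by at least $1+1/(2b_t)$. Since $\sum_tb_t2^{-b_t}<\infty$, we obtain (4.1) with
$$K_1\le C,\qquad\log v_1\le C\ell\log\ell,\qquad\log D\ge c\ell/\log\ell.$$
Take $\ell:=\lfloor(\log v)^{4/5}\rfloor$. For large $v$ we get $v_1\le v$ and $\log D\ge(\log v)^{3/4}$. This proves (a).

### 4.2 A construction with linear dimension

Gargano, Körner and Vaccaro [9] use the first and the last position at which two words differ to realize different patterns; see also [1]. We use extreme positions in many directions, with the directions taken from Behrend's sphere [2].

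Let $w:=2^b$, $t:=\lceil\sqrt b\,\rceil$ and $Q:=2^{t+2}$. The points of $\{0,\dots,Q-1\}^{t+2}$ have at most $(t+2)Q^2$ different lengths. So at least $Q^t/(t+2)\ge w$ of them have the same length. Choose $w$ of these and call them $S=\{u_\beta:\beta\in\mathbb F_2^b\}$. With $Y:=(2Q)^{t+2}$,
$$\#(S+S)\le Y,\qquad 2w\le Y\le w\,2^{C\sqrt b}.$$

**Lemma 4.2** *For all $k\ge1$ and $\ell\ge0$ we have $R_k^*(w^\ell,w^\ell)\le Y^{(k-1)\ell+C_k}$, where $C_k$ depends only on $k$.*

**Proof:** Write $R_k^*(\ell)$ for the left side. We use induction on $k$, starting from $R_1^*=1$. Note that $R_2^*(0)=1$, and that $R_k^*(0)=0$ for $k\ge3$ because there are no tasks.

Let $\ell\ge1$ and $\dim V'=\#G'=w^{\ell-1}$. Let $V$ be the space of functions $S\to V'$, extended by zero, and let $G:=\mathbb F_2^b\oplus G'$. For $y\in S+S$ define
$$B_ye:=\sum_\beta e(y-u_\beta)\in V'.$$

Given a task with targets $a_l=(a^0_l,a'_l)$, put $\alpha:=a_1^0-a_2^0$ and $\Delta:=e_1-e_2$. Let $\nu$ maximize $\langle u_\alpha,\nu\rangle$ over the support of $\Delta$, and take $y:=\nu+u_\alpha$. For $\beta\ne\alpha$, equality of the lengths gives $\langle u_\alpha,y-u_\beta\rangle>\langle u_\alpha,\nu\rangle$. Therefore
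$$\Delta(y-u_\beta)=0\quad(\beta\ne\alpha),\qquad B_y\Delta=\Delta(y-u_\alpha)\ne0. \tag{4.2}$$

**Case 1:** $B_y$ is injective on the $e_l$. Take a row $(\phi',\chi')$ serving $(B_ye,a')$ up to a shift. Composing it with $B_y$ supplies the functionals and the $G'$-components. By (4.2), the linear map
$$\psi(e):=\sum_\beta\chi'_{12}\big(e(y-u_\beta)\big)\,\beta$$
satisfies $\psi(\Delta)=\alpha$. Use $\psi$ as the first component of $\phi_1$ and $\phi_2$. For $l\ge3$ use the constant $a_l^0+\psi(e_1)-a_1^0$. This case needs at most $Yw^{k-2}R_k^*(\ell-1)$ rows.

**Case 2:** $B_y$ is not injective on the $e_l$. Its values split $\{1,\dots,k\}$ into classes $I_1,\dots,I_p$. By (4.2), $2\le p<k$, so each class also has fewer than $k$ elements.

For each class take a row on $V,G$ serving its part of the task up to a shift, say $\phi_l^i(e_l)=a_l+z_i$ for $l\in I_i$. Then take a row $(\phi^*,\chi^*)$ on $V',G$ serving, up to a shift, the $p$ distinct vectors $B_ye_l$ with targets $z_1,\dots,z_p$. The maps
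$$\phi_l:=\phi_l^i-\phi_i^*\circ B_y,\qquad l\in I_i,$$
reach the targets $a_l$ up to one common shift. Pairs within a class use the functionals of that class's row. The other pairs use the functionals $\chi^*\circ B_y$.

Since $(p-1)+\sum_i(\#I_i-1)=k-1$, the induction hypothesis bounds the number of rows in this case by
$$Y\sum_{\text{partitions}}R_p^*(\ell)\prod_iR^*_{\#I_i}(\ell)\le Y^{(k-1)\ell+C}.$$

For $k=2$ only Case 1 occurs, and $R_2^*(\ell)\le Y^\ell$. For $k\ge3$ we have shown that
$$R_k^*(\ell)\le\tfrac12Y^{k-1}R_k^*(\ell-1)+Y^{(k-1)\ell+C}.$$
Hence $R_k^*(\ell)\le2Y^{(k-1)\ell+C}$. $\square$

Take $\ell:=\lceil(\log v)^{1/3}\rceil$, $b:=\lceil(\log v)/\ell\rceil$ and $v_1:=w^\ell$. Then $v\le v_1\le2^\ell v$, and (4.1) holds with $D=v$ and
$$\log K_1\le C(\ell\sqrt b+b)\le C(\log v)^{2/3}.$$
This proves (b).

## 5 Lower bounds

Let $n:=\#\mathcal X$, and suppose that $d(\mathcal X)<c_0h^s$ for a sufficiently small constant $c_0$. A *grid cube* is a half-open cube of the uniform partition with side $h$. For such a cube $Q$, let $\Phi_Q$ be a rescaled copy of a fixed smooth bump of height one, supported inside $Q$. If $Q$ has dimension $k$, then $c_0h^s\Phi_Q$, placed on any $k$ coordinates, belongs to $\mathcal F$.

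### 5.1 Empty cubes

None of these bumps can vanish on $\mathcal X$. So every $k$-dimensional coordinate projection of $\mathcal X$ meets every grid cube. In particular,
$$n\ge m^k. \tag{5.1}$$

The next bound is the classical set-pair argument; compare [3]. Choose a grid cube $Q$ in the first $k-2$ coordinates such that the set $\mathcal X_0$ of points of $\mathcal X$ lying over it has at most $nh^{k-2}$ elements. For $k=2$ take $\mathcal X_0=\mathcal X$.

For each $j\ge k-1$, take the two grid intervals that contain the $j$-th coordinates of the fewest points of $\mathcal X_0$. Let $A_j,B_j$ be these two disjoint sets of points. Then $\#A_j+\#B_j\le2nh^{k-1}$. Since no cube is empty, $A_i\cap B_j\ne\emptyset$ for $i\ne j$.

For a uniformly random $Z\subset\mathcal X_0$, the events $\{A_j\subset Z,\ B_j\cap Z=\emptyset\}$ are therefore disjoint. Each has probability at least $2^{-2nh^{k-1}}$. Hence
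$$n\ge c\,m^{k-1}\log N. \tag{5.2}$$

### 5.2 Staircases

Take $2W$ intervals of the uniform partition with step $1/M$. Their *staircase* is the function $u$ that starts at $u(0)=0$, rises by $h^s/W$ across each of the first $W$ intervals, and falls by the same amount across each of the others. Each step is a rescaled copy of a fixed smooth step, flat near its ends, and $u$ is constant between steps. Thus $\max u=h^s$. Outside the chosen intervals, $u$ is a multiple of $h^s/W$.

Suppose that $\|u\|_{C^s}\le C$. The usual interpolation inequalities give $\|u\|_{C^t}\le Ch^{s-t}$ for $0\le t\le s$. By Leibniz' rule, $c_0\Phi_Q\,u(x_j)\in\mathcal F$ for any grid cube $Q$ in $k-1$ other coordinates.

Two such functions with the same $Q$ and different $j$ differ by $c_0h^s$ at some point. They must therefore have different data on $\mathcal X$. We shall place the steps so that few data vectors are possible.

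**Theorem 5.1** *The lower bounds of Theorem 1.1 hold.*

**Proof:** We consider two cases.

**Case 1: $s\ge1$.** Choose a grid cube $Q$ in the first $k-1$ coordinates with $n_0\le nh^{k-1}$ points over it. Put
$$M:=4\lceil nh^{k-1}\rceil,\qquad W:=\lceil(M/m)^s\rceil.$$
By (5.1), $4m\le M\le8nh^{k-1}$. The steps have height at most $M^{-s}$, so $|u^{(i)}|\le CM^{i-s}$ for $1\le i\le\sigma$. Hence every staircase satisfies $\|u\|_{C^s}\le C$.

Suppose first that $4W\le M$. There are at least $M/(8W)$ disjoint windows of $4W$ consecutive intervals. For each $j\ge k$, some window contains the $j$-th coordinates of at most $8Wn_0/M\le2W$ of the $n_0$ points. At least $2W$ of its intervals are empty, and we build a staircase $u_j$ on $2W$ of these.

The value $u_j(x_j)$ is nonzero at no more than $2W$ of the $n_0$ points, and there it has $W$ possible values. So the functions $c_0\Phi_Qu_j(x_j)$ produce at most $(1+n_0W)^{2W}\le M^{4W}$ data vectors. It follows that $N-k+1\le M^{4W}$, and so
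$$(M/m)^s\log M\ge c\log N. \tag{5.3}$$

If $s=1$, then $4W\le M$ for large $m$. Either $M\ge m\log N$, or $\log M\le\log(m\log N)$. In both situations we obtain $M\ge cm\log N/\log(m\log N)$. With (5.1) this proves (iii).

If $s>1$, then either $M\ge cm^{s/(s-1)}$, or both $4W\le M$ and $\log M\le C\log m$. Using (5.3) and $M\ge m$, we obtain
$$n\ge c\,m^k\min\big(L^{1/s},m^{1/(s-1)}\big).$$
When the second entry is the smaller, $mL^{1/s}\le L\le2\log N$. So this bound and (5.2) together prove (i).

**Case 2: $s<1$.** Let $Q$ and $\mathcal X_0$ be as in §5.1. Put $\lambda:=nh^k\ge1$, so that $\#\mathcal X_0\le\lambda m^2$. The number of subsets of $\mathcal X_0$ with at most $2\lambda$ elements is at most $(em^2)^{2\lambda}$. Let
$$W:=\lceil(2m)^{s/(1-s)}\rceil,\qquad M:=2Wm^2,$$
so that $h^s/W\le M^{-s}$.

For each $j\ge k-1$ choose a grid interval $I_j$ containing the $j$-th coordinates of at most $\lambda m$ points of $\mathcal X_0$. It consists of $2Wm$ intervals of length $1/M$. Group these by their index modulo $m$. The union $B_j$ of one group satisfies
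$$\#Z_j\le\lambda,\qquad Z_j:=\{x\in\mathcal X_0:x_j\in B_j\}.$$
There are at most $m^{C\lambda}$ possible triples $(I_j,B_j,Z_j)$. So a set $\mathcal J$ of at least $(N-k+2)m^{-C\lambda}$ indices share one triple $(I,B,Z)$.

Let $u$ be the staircase on the $2W$ intervals of $B$, whose spacing is $h/(2W)$. We bound its change over a distance $\delta$.

- If $\delta\le h/(2W)$, at most two steps contribute, each by at most $C\delta^s$.
- If $h/(2W)\le\delta\le h$, at most $CW\delta/h$ steps contribute, for a total of $Ch^{s-1}\delta\le C\delta^s$.
- If $\delta\ge h$, the change is at most $h^s\le\delta^s$.

Thus $\|u\|_{C^s}\le C$.

Fix $i\in\mathcal J$. For each other $j\in\mathcal J$, choose a grid interval $I_j'\ne I$ such that at most $\lambda m/(m-1)\le2\lambda$ points of $\mathcal X_0$ have $(x_i,x_j)\in I_j'\times I$. Define
$$f_j(x):=c_0\,\Phi_{Q\times I_j'}(x_1,\dots,x_{k-2},x_i)\,u(x_j).$$
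A point of $\mathcal X_0$ with $x_i\in I_j'$ has $x_i\notin B$. It is therefore not in $Z$, and so $x_j\notin B$ as well. At such a point $u(x_j)$ takes one of $W+1$ values.

Consequently the pair consisting of $I_j'$ and the data of $f_j$ has at most
$$m\,(em^2)^{2\lambda}(W+1)^{2\lambda}\le m^{C\lambda}$$
possible values. These pairs are distinct, so $\#\mathcal J-1\le m^{C\lambda}$. Hence $\log N\le C\lambda\log m$, which with $\lambda\ge1$ proves (ii). $\square$

**Remarks:**

1. Two gaps remain, both outside the range (1.1). For $s>1$ there is the factor $m^\eta$ in the second term of (i). For $s=1$ the two bounds in (iii) separate when $\log N$ grows faster than every power of $m$.

2. The exponent $1/s$ relies on exact function values, which is the setting of Theorem 5.2 in [7]. If values are rounded to multiples of $m^{-B}$ with $B$ fixed, then $cm^kL$ points are needed for every $s$. To see this, take $Q$ as in Case 1. For each $j\ge k$ choose a grid interval containing the $j$-th coordinates of at most $\lambda=nh^k$ of the points over $Q$. The resulting bumps are $c_0h^s$ apart and have at most $m^{C\lambda}$ rounded data vectors.

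3. We have counted only queries. No claim is made about the time needed to construct the points or to decode the data.
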